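# BOOTSTRAP AND RANDOMIZATION TESTS AT EXPONENTIALLY SMALL LEVELS

Claude

*Autonomous unpublished manuscript*

Romano (1987) proved that bootstrap and randomization tests based on a supremum over a Vapnik–Červonenkis class are asymptotically equivalent at a fixed level. We determine how small the level $\alpha$ may become before this equivalence is lost. The ratio of the two tail probabilities tends to one as long as $\log(1/\alpha)=o(n^{1/2})$, and the difference of the two critical values tends to zero as long as $\log(1/\alpha)=o(n^{2/3})$. Both statements follow from finite-sample inequalities that hold for every nondegenerate data set, with no sampling model. Both ranges are best possible. They extend beyond $\log(1/\alpha)\asymp n^{1/3}$, where the Gaussian limit ceases to describe either tail. The results apply to tests of independence, group invariance and homogeneity, and to CUSUM tests for a change point.

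**Key Words:** bootstrap, randomization tests, moderate deviations, relative error, Vapnik–Červonenkis classes, sampling without replacement.

## SECTION 1. INTRODUCTION

This paper asks how far into the tail a bootstrap null distribution can stand in for a randomization distribution. For several nonparametric hypotheses, Romano (1987) showed that the difference between the two distribution functions tends to zero in probability. He deduced that, at a fixed level, the tests have asymptotically the same critical values and power. An additive approximation of this kind gives no information about very small p-values, such as those required after a correction for multiplicity.

Let $x=(x_1,\dots,x_n)$ be a data set in a measurable space $\mathcal X$, with empirical measure $\hat P_n$. The null hypothesis has the form $\tau P=P$ for a given map $\tau$. For a class of functions $\mathcal F$, the test statistic is
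$$T_n(x)=n^{1/2}\sup_{f\in\mathcal F}\big|(\hat P_n-\tau\hat P_n)f\big|. \tag{1.1}$$

**Example 1, Testing Independence.** If $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, let $\tau P$ be the product of the marginals of $P$. When $\mathcal F$ consists of indicators of rectangles, (1.1) is a statistic of Kolmogorov–Smirnov type. We view the data as an array with $n$ rows and $d$ columns.

### 1.1 Bootstrap Test.

Let $x^*$ be a bootstrap data set drawn under the null hypothesis. In Example 1 each column is resampled with replacement, independently of the others. With $x$ held fixed, put
$$J^*(t)=\Pr\{T_n(x^*)\ge t\},\qquad b_n(\alpha)=\inf\{t:\Pr\{T_n(x^*)>t\}\le\alpha\}.$$
The bootstrap test rejects if $T_n(x)>b_n(\alpha)$.

### 1.2 Randomization Test.

Let $x^\circ$ be the image of $x$ under a uniformly chosen element of a group that preserves the null distributions. In Example 1 each column is permuted at random. Define $J^\circ(t)$ and $r_n(\alpha)$ as above, with $x^\circ$ in place of $x^*$. The test that rejects if $T_n(x)>r_n(\alpha)$, with the usual randomization at equality, has size exactly $\alpha$.

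We prove that, for Vapnik–Červonenkis (V.C.) classes and every nondegenerate data set,
$$\Big|\log\frac{J^*(t)}{J^\circ(t)}\Big|\le C\Big(\frac{t}{n^{1/4}}+\frac{t^4}{n}\Big),\qquad |b_n(\alpha)-r_n(\alpha)|\le C\Big(\frac{\log n}{n^{1/4}}+\frac{\log^{3/2}(1/\alpha)}{n}\Big).$$
These bounds hold up to $t=cn^{1/2}$ and down to $\alpha=e^{-cn}$. The second term of each is already attained in a $2\times2$ table. When $n^{2/3}\ll\log(1/\alpha)\ll n$, the power of the randomization test can tend to one while that of the bootstrap test tends to zero.

Section 2 states the results, Section 3 gives examples, and Section 4 shows that the ranges are optimal. Proofs are in Section 5.

Earlier equivalence theorems for these statistics pass through a common Gaussian limit. This is true of Romano (1987) and of the extension to two-sample tests over Donsker classes by Præstgaard (1995). For maxima of sums of independent vectors, additive Gaussian approximation is now known at rate $n^{-1/2}$ up to logarithms (Chernozhukov, Chetverikov, Kato and Koike, 2026; Lopes and Masini, 2026). Relative Gaussian approximations are given by Bentkus (1987), Kuchibhotla, Mukherjee and Banerjee (2021), and Chernozhukov and Chetverikov (2026). In our setting, such an approximation can fail once $t$ has order $n^{1/6}$; see Proposition 4.1.

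Relative errors of resampling methods have been studied for statistics of fixed dimension by Hall (1990), Robinson and Skovgaard (1998), and Kolassa and Robinson (2011). Jing (1994) compared Bahadur slopes of bootstrap and permutation tests of location. For resampled suprema, Maillard and Saumard (2026) give concentration inequalities, which bound tails from above. We know of no earlier theorem on the ratio $J^*/J^\circ$ for general V.C. classes.

Our proof compares the two resampling schemes directly, and it borrows several devices.

- Lindeberg replacement with a smooth maximum comes from Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). The gain from matching third moments was exploited by Deng and Zhang (2020). Logistic smoothing is used by Chernozhukov, Chetverikov, Kato and Koike (2026).
- The nested smooth maximum is the formula of McFadden's (1978) nested logit model. We place it on a chaining tree, which keeps logarithms out of the thresholds.
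- The transposition coupling is in the manner of Bolthausen (1984). The anti-concentration step adapts the exchangeable pair argument found in Chen and Fang (2015).
- A related fourth-order cancellation between permuted and i.i.d. samples, in $\chi^2$ divergence, appears in Han and Niles-Weed (2024).

## SECTION 2. ASYMPTOTIC RESULTS

The first condition specifies the hypothesis and the resampling schemes.

**Condition A.** One of the following holds.

(A1) $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ with $d\ge2$, and $\tau P$ is the product of the marginals of $P$. To form $x^\circ$, permute the columns of $x$ independently and uniformly. To form $x^*$, first replace each column whose index lies in a given set $\mathcal B\subset\{1,\dots,d\}$ by $n$ independent draws from that column, and then permute all columns. If $\mathcal B=\{1,\dots,d\}$, then $x^*$ is an i.i.d. sample from $\tau\hat P_n$.

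(A2) A compact group $\Gamma$ with Haar probability $\nu$ acts on $\mathcal X$, and the action is jointly measurable. The measure $\tau P$ is the law of $\gamma X$ for independent $\gamma\sim\nu$ and $X\sim P$. We take $x^\circ=(\gamma_1x_1,\dots,\gamma_nx_n)$ with $\gamma_i$ i.i.d. $\nu$, and $x^*$ is an i.i.d. sample from $\tau\hat P_n$. In this case set $d=2$.

**Condition B.** $\mathcal F$ is a countable class of functions of the form $a1_V-a'1_{V'}$. Here $a,a'\in[0,1]$, and $V,V'$ belong to a countable class $\mathcal V$ of measurable sets of V.C. dimension at most $v$, where $v\ge1$.

Write $\mu=\tau\hat P_n$, and define
$$\psi_f(z)=f(z)-\sum_{j=1}^dE_\mu(f\mid z_j)+(d-1)\mu f\quad\text{under (A1)},$$
$$\psi_f(z)=f(z)-\int f(\gamma z)\,\nu(d\gamma)\quad\text{under (A2)}.$$
In both cases $\mu\psi_f=0$ and $|\psi_f|\le2d$. Put $\sigma_f^2=\mu\psi_f^2$ and $\sigma(\hat P_n)=\sup_f\sigma_f$. For any law $P$, define $\sigma(P)$ in the same way from $\mu=\tau P$.

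**Condition C.** $\sigma(\hat P_n)\ge\eta$, where $0<\eta\le1/2$.

This is the finite-sample counterpart of Romano's requirement of a continuous limit law. Only one member of $\mathcal F$ needs to have variance bounded away from zero. Our main result is the following.

**Proposition 2.1.** *There are positive constants $c,C,n_0$, depending only on $(d,v,\eta)$, such that the following holds for $n\ge n_0$ and every data set satisfying Conditions A–C. If $\eta\le t\le cn^{1/2}$, then*
$$\Big|\log\frac{J^*(t)}{J^\circ(t)}\Big|\le C\Big(\frac t{n^{1/4}}+\frac{t^4}n\Big). \tag{2.1}$$
*If $e^{-cn}\le\alpha\le1-\eta$ and $\ell=\log(1/\alpha)$, then*
$$|b_n(\alpha)-r_n(\alpha)|\le C\Big(\frac{\log n}{n^{1/4}}+\frac{\ell^{3/2}}n\Big), \tag{2.2}$$
*and the conditional size $\alpha^*=\Pr\{T_n(x^\circ)>b_n(\alpha)\}$ of the bootstrap test satisfies*
$$\Big|\log\frac{\alpha^*}{\alpha}\Big|\le C\Big(\frac{\ell^{1/2}}{n^{1/4}}+\frac{\ell^2}n\Big). \tag{2.3}$$

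**Corollary 2.1.** *Assume Conditions A and B with $d$ and $v$ fixed. Let the data have any joint laws under which Condition C holds, for a fixed $\eta$, with probability tending to one. This includes i.i.d. samples from laws $Q_n$ with $\liminf\sigma(Q_n)>\eta$. Suppose $\limsup\alpha_n<1$.*

*(i) If $t_n=o(n^{1/4})$, then $\sup_{0\le t\le t_n}|J^*(t)/J^\circ(t)-1|\to0$ in probability. Also $\sup_t|J^*(t)-J^\circ(t)|\to0$ in probability.*

*(ii) If $\log(1/\alpha_n)=o(n^{2/3})$, then $b_n(\alpha_n)-r_n(\alpha_n)\to0$ in probability. If in addition $\lim_{\epsilon\downarrow0}\limsup_n\Pr\{|T_n-r_n(\alpha_n)|\le\epsilon\}=0$, the difference between the powers of the tests tends to zero.*

*(iii) If the data are i.i.d. $Q_n$ as above, $\tau Q_n=Q_n$, and $\log(1/\alpha_n)=o(n^{1/2})$, then the bootstrap test rejects with probability $\alpha_n(1+o(1))$.*

At a fixed level, (i) and (ii) give the conclusions (2.10)–(2.12) of Romano (1987). The extra assumption in (ii) plays the role of the continuity assumption in his Proposition 2.3.

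**Remark 2.1.** Powers can also be compared without that assumption. Let $\epsilon$ be the right side of (2.3). The bootstrap test rejects whenever the randomization p-value $J^\circ(T_n(x))$ is below $\alpha e^{-\epsilon}$, and accepts whenever it exceeds $\alpha e^{\epsilon}$. Indeed, rejection implies $J^\circ(T_n(x))\le\alpha^*$ and acceptance implies $J^\circ(T_n(x))\ge\alpha^*$.

**Remark 2.2.** The second terms in (2.1)–(2.3), and hence the two thresholds, are optimal over the class of problems considered. We do not claim that the first terms are optimal at a fixed level.

The main step is a comparison that does not need Condition C. Let $Z_1,\dots,Z_n$ be i.i.d. $\mu$, and put
$$U^\circ=n^{1/2}T_n(x^\circ),\qquad U^*=n^{1/2}T_n(x^*),\qquad U^{\rm lin}=\sup_f\Big|\sum_{i=1}^n\psi_f(Z_i)\Big|.$$
Let $\Lambda$ be independent of these, with the logistic distribution function $g(y)=1/(1+e^{-y})$.

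**Proposition 2.2.** *Assume Conditions A and B. Let $n\ge2$, let $0<\beta\le1$, and let $U,U'$ be any two of $U^\circ,U^*,U^{\rm lin}$. Then for all real $u$,*
$$\Pr\{U+\Lambda/\beta>u+\delta\}\le\Pr\{U'+\Lambda/\beta>u\}+e^{-n}, \tag{2.4}$$
*where $\delta=C_d(n\beta^3+v/\beta+v\log n)$ and $C_d$ depends only on $d$.*

## SECTION 3. EXAMPLES

We use the standard fact that finite unions and products of V.C. classes are V.C. classes. The class $\mathcal F$ may depend on $n$.

**Example 1, Testing Independence, continued.** This is (A1) with $\mathcal B=\{1,\dots,d\}$. For $d=2$ and $f=1_{A_1\times A_2}$,
$$\sigma_f^2=p_1(1-p_1)p_2(1-p_2),$$
where $p_j$ is the observed frequency of $A_j$. The sets need not be rectangles. Any countable V.C. class in the product space is allowed.

**Example 2, Testing for Rotational Invariance.** This is (A2) with $\Gamma$ the orthogonal group. Let $V$ consist of the nonzero points with direction in $V_1$ and length in $V_2$, and let $V_1$ have uniform measure $m$. For $f=1_V$, the variance $\sigma_f^2$ is $m(1-m)$ times the proportion of observations that are nonzero and have length in $V_2$. Again, product form is not required.

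**Example 3, Testing Exchangeability.** Use (A2) with $\Gamma$ the group of permutations of the components, and take the functions $1_V-1_{\gamma V}$. They have mean zero under every law $\tau P$. Thus (1.1) is $n^{1/2}\max_\gamma\sup_V|\hat P_n(V)-\hat P_n(\gamma V)|$, for any fixed number of components.

**Example 4, Testing Homogeneity of $k$ Samples.** Put the sample labels in the first column and the observations in the second, and use (A1) with $\mathcal B=\{2\}$. Suppose sample $i$ has size $n_i$ and empirical measure $\hat Q_i$, and let $\hat Q$ be the pooled empirical measure. Then
$$(\hat P_n-\tau\hat P_n)(\{i\}\times V)=(n_i/n)\{\hat Q_i(V)-\hat Q(V)\}.$$
Up to a scale factor, the functions $a_i1_{\{i\}\times V}$ give the statistic (3.3) of Romano (1987). The functions $a1_{\{i\}\times V}-a'1_{\{j\}\times V}$ with $an_i=a'n_j$ give his pairwise statistic.

**Example 5, Testing for a Change Point.** Proceed as in Example 4, with the time index as first column and $f=a_j1_{\{1,\dots,j\}\times V}$. Let $\hat Q_{\le j}$ and $\hat Q_{>j}$ be the empirical measures up to and after time $j$. Then
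$$T_n=n^{1/2}\max_j\ a_j\frac{j(n-j)}{n^2}\sup_V|\hat Q_{\le j}(V)-\hat Q_{>j}(V)|.$$
The choice $a_j=1$ is the CUSUM statistic. Romano's norming $\{j(n-j)/n\}^{1/2}$ is covered when $j/n$ is restricted to a compact subset of $(0,1)$. The untrimmed version is not covered.

## SECTION 4. OPTIMALITY OF THE TWO THRESHOLDS

Take Example 1 with $\mathcal X=\{0,1\}^2$, and let $\mathcal F$ consist of the indicator of $(1,1)$. Fix $p,q\in(0,1)$, both different from $1/2$, and put
$$\sigma^2=p(1-p)q(1-q),\qquad\omega=\frac12\Big\{\frac{(1-2p)^2}{p(1-p)}+\frac{(1-2q)^2}{q(1-q)}\Big\}>0.$$

**Proposition 4.1.** *Let $\ell_n=\log(1/\alpha_n)\to\infty$ with $\ell_n=o(n)$. Consider any data sets whose marginal frequencies $(p_n,q_n)$ tend to $(p,q)$.*

*(i) If $t_n\to\infty$ and $t_n=o(n^{1/2})$, then*
$$\log\frac{J^*(t_n)}{J^\circ(t_n)}\ge\Big(\frac{\omega}{4\sigma^4}+o(1)\Big)\frac{t_n^4}n+o(1).$$

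*(ii) If $\ell_n/n^{1/2}\to\infty$, then $b_n(\alpha_n)-r_n(\alpha_n)\ge(2^{-1/2}\omega\sigma+o(1))\,\ell_n^{3/2}/n$.*

*(iii) The conditional size satisfies $\log(\alpha_n^*/\alpha_n)\le-(\omega+o(1))\ell_n^2/n+o(1)$.*

*(iv) If $t_n=an^{1/6}$ with $a>0$, and $G$ is standard normal, then*
$$\frac{J^\circ(t_n)}{\Pr\{\sigma(\hat P_n)|G|\ge t_n\}}\to\cosh\frac{a^3(1-2p)(1-2q)}{6\sigma^4}>1.$$

*Finally, if $\ell_n/n^{2/3}\to\infty$, there are i.i.d. alternatives along which the randomization test has power tending to one and the bootstrap test has power tending to zero.*

## SECTION 5. PROOFS

Constants $c$ and $C$ may change from line to line. Besides the Berry–Esseen, Efron–Stein and bounded difference inequalities, we use the following facts.

A class of V.C. dimension $v$ has at most $(m+1)^v$ traces on $m$ points. For every probability $Q$, its $L_1(Q)$ covering number at radius $\epsilon$ is at most $e(v+1)(2e/\epsilon)^v$ (Haussler, 1995). The expected uniform deviation over it of an empirical measure of size $N$ is at most $C(v/N)^{1/2}$. Under Condition B, the covering numbers of $\mathcal F$, with centers in $\mathcal F$, therefore satisfy
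$$N(\epsilon,\mathcal F,L_1(Q))\le(2/\epsilon)^{Cv},\qquad0<\epsilon\le1. \tag{5.1}$$
The same holds for $\{\psi_f\}$, with $C$ depending on $d$. Indeed, $\psi_f$ is a fixed linear combination of at most $d+2$ functions $Kf$ with $K$ a Markov kernel, and $Q|Kf|\le(QK)|f|$.

Let $U_s$ be the supremum defining $U^{\rm lin}$, restricted to a subclass on which $\sigma_f\le s$, where $0<s\le1$. Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) and the inequality of Bousquet (2002) give, respectively,
$$EU^{\rm lin}\le C_{d,v}n^{1/2},\qquad EU_s\le C_{d,v}\big\{s\sqrt{n\log(2/s)}+\log(2/s)\big\}, \tag{5.2}$$
$$\Pr\{U_s>y\}\le\exp\{-c_d\,y^2/(ns^2+y)\}\qquad\text{for }y\ge2EU_s. \tag{5.3}$$

We begin with a smooth maximum adapted to the entropy of the class. For vectors, $|\cdot|$ denotes the maximum norm.

**Lemma 5.1.** *Let $\mathcal F$ be a finite set of functions into $[-1,1]$, and let $\mu$ be a probability with $N(\epsilon,\mathcal F,L_1(\mu))\le(2/\epsilon)^v$ for $0<\epsilon\le1$, where $v\ge1$. Write $\mathbf e(z)=(f(z))_{f\in\mathcal F}$, and let $0<\beta\le1$. There are a smooth function $M$ and seminorms $\|\cdot\|_f$, $f\in\mathcal F$, on $\mathbb R^{\mathcal F}$ with the following properties. For any real $u$, put $\Phi(s)=g(\beta(M(s)-u))$ and $w_f=\partial\Phi/\partial s_f$. Then, with absolute constants:*

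*(a) $\max_fs_f\le M(s)\le\max_fs_f+Cv/\beta+\log|\mathcal F|$.*

*(b) $0<w_f(s+h)\le e^{C|h|}w_f(s)$, and $\sum_fw_f(s)=\beta g'(\beta(M(s)-u))$.*

*(c) $\int\|\mathbf e(z)\|_f\,\mu(dz)\le C\beta^3$ for every $f$.*

*(d) If $|h_1|,\dots,|h_4|\le1$, then*
$$|D^4\Phi(s)[h_1,\dots,h_4]|\le C\sum_fw_f(s)\Big(\beta^3+\sum_{i=1}^4\|h_i\|_f\Big).$$

**Proof of Lemma 5.1.** Put $\beta_k=2^{k/4}\beta$, and let $K$ be the largest integer with $\beta_K\le2$. Then $K\ge4$ and $\beta_K>1$.

Construct a tree as follows. Level $0$ is a root. For $1\le k<K$, level $k$ is a $2^{-k}$-net of $\mathcal F$ with at most $2^{(k+1)v}$ elements. Level $K$ is $\mathcal F$. Attach level $1$ to the root, and attach each node at level $k\ge2$ to a nearest node at level $k-1$. Delete nodes that are not ancestors of level $K$ or members of it. Let $f_k$ be the level $k$ ancestor of the leaf $f$, with the conventions $f_0=0$ and $h_{f_0}=0$. Then $\mu|f-f_{k-1}|\le2^{2-k}$. Define
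$$\|h\|_f=\sum_{k=1}^K\beta_k^3\,|h_f-h_{f_{k-1}}|.$$
Since $\sum_k\beta_k^32^{-k}\le C\beta^3$, (c) holds.

For a leaf set $M_f(s)=s_f$. For a node $a$ at level $k-1$ set
$$M_a=\beta_k^{-1}\log\sum_{b\text{ child of }a}\exp(\beta_kM_b),$$
and let $M$ be the value at the root. Each $M_a$ exceeds the largest value at its children by at most $\beta_k^{-1}$ times the logarithm of the size of level $k$. Summing over levels gives (a).

Consider the random path from the root that moves from $a$ to its child $b$ with probability $\exp\{\beta_k(M_b-M_a)\}$. By the chain rule it ends at $f$ with probability $\pi_f=\partial M/\partial s_f$. Every $M_a$ is 1-Lipschitz, $\sum_k\beta_k\le C$, and $|g''|\le g'$. These facts give (b).

To prove (d), fix $h$ with $|h|\le1$, and let primes denote derivatives in the direction $h$. Then $M_a'$ is the conditional mean of $h_f$ given that the path visits $a$. For $a$ at level $k-1$, let $\langle\cdot\rangle$ denote the mean over the next node $b$, and put $\xi=M_b'-M_a'$. Differentiation gives
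$$\begin{aligned}
M_a''&=\langle M_b''\rangle+\beta_k\langle\xi^2\rangle,\\
M_a'''&=\langle M_b'''\rangle+3\beta_k\langle\xi M_b''\rangle+\beta_k^2\langle\xi^3\rangle,\\
M_a''''&=\langle M_b''''\rangle+4\beta_k\langle\xi M_b'''\rangle+3\beta_k\operatorname{Var}(M_b'')\\
&\qquad+6\beta_k^2\operatorname{Cov}(\xi^2,M_b'')+\beta_k^3(\langle\xi^4\rangle-3\langle\xi^2\rangle^2).
\end{aligned}$$
These derivatives vanish at the leaves.

Let $\xi_l=M'_{f_l}-M'_{f_{l-1}}$, so that $|\xi_l|\le2$. For a node $a$ at level $k$, put $A_r(a)=E(\sum_{l>k}\beta_l^r\xi_l^2\mid a)$. Since the $\beta_l$ grow geometrically,
$$E\Big(\sum_{l>k}\beta_l^{\,j}A_r(f_l)\Bigm|a\Big)\le CA_{r+j}(a)\quad(j=1,2),\qquad A_1(a)^2\le CA_2(a).$$
The second bound uses Jensen's inequality and $(\sum_l\beta_l\xi_l^2)^2\le8\sum_l\beta_l\xi_l^2\sum_{m\le l}\beta_m$. Summing the three recursions along the path now yields, in turn,
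$$M_a''=A_1(a),\qquad|M_a'''|\le CA_2(a),\qquad|M_a''''|\le CA_3(a).$$
We have $|M'|\le1$, $\beta\le\beta_l$, and $|g^{(r)}|\le Cg'$ for $1\le r\le4$. The chain rule therefore gives
$$|\Phi''''|\le C\beta g'(\beta(M-u))\{\beta^3+A_3(\text{root})\}.$$
Finally,
$$E\xi_k^2\le E\operatorname{Var}(h_f\mid f_{k-1})\le E(h_f-h_{f_{k-1}})^2\le2E|h_f-h_{f_{k-1}}|,$$
so $A_3(\text{root})\le2\sum_f\pi_f\|h\|_f$. This proves (d) when the four directions coincide. The general case follows by polarization, using the directions $(\pm h_1\pm h_2\pm h_3\pm h_4)/4$. ∎

The next lemma compares sampling with and without replacement. Let $y=(y_1,\dots,y_d)$ be $d\ge2$ lists, of lengths $N_j\ge n\ge2$, with $N_j=n$ for $j\in\mathcal B$. Let $\mu_y$ be the product of their empirical measures. Permute the lists independently and uniformly, and let $\zeta_i$ be the vector of their $i$th entries. Put
$$S(y)=\sum_{i=1}^n\mathbf e(\zeta_i)-n\int\mathbf e\,d\mu_y.$$
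Let $y^*$ be obtained by independently resampling, with replacement, the lists indexed by $\mathcal B$.

**Lemma 5.2.** *Suppose $\mathcal F$ satisfies the assumptions of Lemma 5.1 with $\mu=\mu_y$, and let $0<\beta\le1$. Then (2.4) holds for the pair $\max_fS_f(y)$, $\max_fS_f(y^*)$, in either order, without the term $e^{-n}$, and with $\delta=C_d(n\beta^3+v/\beta+\log|\mathcal F|)$.*

**Proof of Lemma 5.2.** Constants depend only on $d$. We keep the function $M$ of Lemma 5.1 fixed and resample the lists one at a time. By Lemma 5.1(a), it suffices to show that resampling one list shifts the survival function of $M(S)+\Lambda/\beta$ by at most $C(n\beta^3+1)$ in either direction.

Call this list the first. Each other list is either original or already resampled. Let $\tilde y_2,\dots,\tilde y_d$ be those lists after permutation, let $Y_i$ be the vector of their $i$th entries, and let $\lambda$ be the product of their empirical measures. If the first list is $z$, then
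$$S=\sum_{i=1}^nh(z_i,Y_i),\qquad h(z_i,Y)=\mathbf e(z_i,Y)-\int\mathbf e(z_i,\cdot)\,d\lambda.$$
Changing one entry of one list changes $S$ by at most $4$. The function $F(z)=E\Phi(S)$, in which $z$ is held fixed, is symmetric in $z_1,\dots,z_n$.

*Step 1: an exact identity.* Under $E_m$, draw $z_1,\dots,z_m$ without replacement from $y_1$, and draw the remaining $z_i$ independently with replacement. Put $H_m(u)=E_mF(z)$, which is the survival function of $M(S)+\Lambda/\beta$ at $u$. The original list corresponds to $m=n$, and the resampled list to $m=1$.

Under $E_m$, draw $m+1$ repeats one of the first $m$ draws with probability $m/n$. Given that it does not, $z$ has the law of $E_{m+1}$. By the symmetry of $F$,
$$H_m-H_{m+1}=\frac mnE_{m+1}\{F(z_1,z_1,z_3,\dots,z_n)-F(z_1,z_2,z_3,\dots,z_n)\}.$$
Since the law of $z$ under $E_{m+1}$ is unchanged by exchanging $z_1$ and $z_2$,
$$H_m-H_{m+1}=\frac m{2n}E_{m+1}\sum_{a,b=1}^2(-1)^{a+b}F(z_a,z_b,z_3,\dots,z_n). \tag{5.4}$$

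*Step 2: the sum in (5.4) is of fourth order.* For $j\ge2$, let $I_j,I_j'$ be uniform on $\{1,\dots,N_j\}$, independent of each other and of everything else. In each $\tilde y_j$, exchange positions $1$ and $I_j$, and then positions $2$ and $I_j'$. This changes neither $\lambda$ nor the joint law of the permuted lists, so $F$ may be computed after the exchanges.

Using the lists before the exchanges, put
$$R=\sum_{i=3}^nh(z_i,Y_i),\qquad Y=(\tilde y_{j,I_j})_{j\ge2},\qquad Y'=(\tilde y_{j,I_j'})_{j\ge2}.$$
Let $r$ be the change in $R$ caused by the exchanges $(1,I_j)$ alone, and $r'$ the change caused by the exchanges $(2,I_j')$ alone. Set
$$p_a=r+h(z_a,Y),\qquad q_b=r'+h(z_b,Y').$$
These vectors are bounded by $C$.

If $\{1,I_2,\dots,I_d\}$ and $\{2,I_2',\dots,I_d'\}$ are disjoint, the two families of exchanges affect different rows. The new value of $S$, with first list $(z_a,z_b,z_3,\dots,z_n)$, is then exactly $R+p_a+q_b$. Disjointness fails with probability at most $d^2/n$, independently of the lists. In that case both vectors lie within $C$ of $R$, so by Lemma 5.1(b) their $\Phi$-values differ by at most $C\sum_fw_f(R)$.

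Let $E'$ average over the indices $I_j,I_j'$ only. Under $E'$ the pairs $(p_1,p_2)$ and $(q_1,q_2)$ are independent. Moreover $Y$ and $Y'$ have law $\lambda$, so $E'p_1=E'p_2$ and $E'q_1=E'q_2$. Apply Taylor's formula with second-order remainder, first in $p_a$ and then in $q_b$. Each time the constant and linear terms cancel, and
$$\begin{aligned}
&\sum_{a,b}(-1)^{a+b}E'\Phi(R+p_a+q_b)\\
&\quad=\sum_{a,b}(-1)^{a+b}E'\int_0^1\!\!\int_0^1(1-s)(1-s')\,D^4\Phi(R+sp_a+s'q_b)[p_a,p_a,q_b,q_b]\,ds\,ds'.
\end{aligned}$$
Every evaluation point is within $C$ of $S$, the vector before the exchanges. Lemma 5.1(b), Lemma 5.1(d) and (5.4) give
$$|H_m-H_{m+1}|\le C\,E_{m+1}\sum_fw_f(S)\Big\{\beta^3+\frac1n+\sum_{a=1}^2(\|p_a\|_f+\|q_a\|_f)\Big\}, \tag{5.5}$$
where $E_{m+1}$ now averages over all the randomness.

*Step 3: averaging the seminorms.* Fix the indices $I_j,I_j'$. Each of $p_a,q_a$ is a signed sum of at most $C$ terms. Each term is a vector $\mathbf e(\zeta)$, or an average of such vectors, where $\zeta=(z_{i_1},\tilde y_{2,i_2},\dots,\tilde y_{d,i_d})$ for nonrandom positions $i_1,\dots,i_d$.

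Label every entry by its index in the original list. The $d$ labels of $\zeta$ are independent and uniform, so $\zeta$ has law $\mu_y$. The conditional laws of a list, given two different labels at one position, can be coupled to differ in at most two positions. If that position was drawn with replacement, change its label. Otherwise interchange the two labels within the part of the list drawn without replacement.

By Lemma 5.1(b), the conditional means of $w_f(S)$ given any two label vectors of $\zeta$ are therefore within a factor $C$ of each other. Each is thus at most $CE_{m+1}w_f(S)$. With Lemma 5.1(c),
$$E_{m+1}\{w_f(S)\|\mathbf e(\zeta)\|_f\}\le C\beta^3E_{m+1}w_f(S).$$
Hence (5.5) becomes
$$|H_m(u)-H_{m+1}(u)|\le\kappa\rho(u),\qquad\kappa=C(\beta^3+1/n),\quad\rho=-H_{m+1}'.$$

*Step 4: conversion to a shift.* Since $|g''|\le g'$, we have $\rho(u+s)\ge e^{-\beta|s|}\rho(u)$. If $e\beta\kappa\le1$, it follows that
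$$H_{m+1}(u+e\kappa)\le H_m(u)\le H_{m+1}(u-e\kappa)\qquad\text{for all }u.$$
The $n-1$ steps give a total shift of at most $C(n\beta^3+1)$, as required. If $e\beta\kappa>1$, then $\beta\ge c$, and the lemma is trivial because $|S|\le2n$. ∎

**Proof of Proposition 2.2.** Adjoin to $\mathcal F$ the negatives of its members. Round the coefficients $a,a'$ to multiples of $1/n$, which changes each of the three statistics by at most $4d$. On any $m$ points, the class now has at most $(n+1)^2(m+1)^{2v}$ distinct restrictions.

Assume (A1). Apply Lemma 5.2 to the columns of $x$, using (5.1) and $m\le n^d$. This compares $U^\circ$ and $U^*$.

Next let $U_{(j)}=\sup_f|\sum_i\psi_f(\zeta_i)|$, where the first $j$ columns are drawn with replacement and the others are permuted. By the definition of $\psi_f$, $U_{(0)}$ has the law of $U^\circ$, and $U_{(d)}$ has the law of $U^{\rm lin}$. To compare $U_{(j-1)}$ with $U_{(j)}$, replace each of the first $j-1$ columns by $k$ copies of itself. Apply Lemma 5.2 to the class $\{\psi_f/(2d)\}$ with $\mathcal B=\{j\}$. The centering terms vanish for both $y$ and $y^*$, because $E_\mu(\psi_f\mid z_j)=0$. The shift does not depend on $k$. As $k\to\infty$, sampling from the repeated lists converges in total variation to sampling with replacement. Adding the shifts over $j$ completes case (A1).

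Assume (A2). Here $U^{\rm lin}$ and $U^*$ have the same law. Draw $N=n^3$ independent elements of $\Gamma$ from $\nu$, and let $\nu_N$ be their empirical measure. For each $i$, the sets $\{\gamma:\gamma x_i\in V\}$ form a class of V.C. dimension at most $v$. By the bounded difference inequality, outside an event of probability at most $ne^{-2n}\le e^{-n}$,
$$n\max_i\sup_f\Big|\int f(\gamma x_i)\,(\nu_N-\nu)(d\gamma)\Big|\le Cv^{1/2}. \tag{5.6}$$
Conditionally on these elements, apply Lemma 5.2 to the functions $(z,\gamma)\mapsto f(\gamma z)$. Take $x$ as the first list, the $N$ group elements as the second, $\mathcal B=\{1\}$, and $m\le n^4$. On the event (5.6), replacing $\nu_N$ by $\nu$ in the centering changes both maxima by at most $Cv^{1/2}$. After this replacement their unconditional laws are those of $U^\circ$ and $U^*$, since the first $n$ permuted group elements are i.i.d. $\nu$. Integration gives (2.4). ∎

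To remove the logistic noise we need regularity of one of the three tails. Write $L(u)=\Pr\{U^{\rm lin}>u\}$.

**Lemma 5.3.** *Assume Conditions A–C and fix $t_0>0$. The following hold for $n\ge n_0$, with $c,C,n_0$ depending only on $(d,v,\eta,t_0)$.*

*(a) $L(u)\le Ce^{-cu^2/n}$ for $u\ge0$, and $L(u)\ge ce^{-Cu^2/n}$ for $0\le u\le cn$.*

*(b) If $t_0n^{1/2}\le u\le cn$ and $y\le u$, then $|\log L(u+y)-\log L(u)|\le C(u/n)(|y|+1)$.*

*(c) $L(u)-L(u+4d)\ge L(u)\{1-L(u)\}/n$ for all $u$.*

**Proof of Lemma 5.3.** Put $b=2d$, so that $|\psi_f|\le b$. Replacing one $Z_i$ changes $U^{\rm lin}$ by at most $2b$. The Efron–Stein inequality for $1\{U^{\rm lin}>u\}$ gives (c). The bounded difference inequality and (5.2) give the upper bound in (a).

For the lower bound, take $f$ with $\sigma_f\ge\eta/2$. Split the sample into $m=1+\lceil8u^2/(\eta^2n)\rceil$ blocks, each of size at least $n/(2m)$. If $c$ is small and $n$ is large, the Berry–Esseen theorem shows that each block sum of $\psi_f$ exceeds $(\eta/2)\{n/(2m)\}^{1/2}$ with probability at least $1/10$. Hence $L(u)\ge10^{-m}$.

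For (b), we first prove that
$$L(u)-L(u+1)\le C(u/n)L(u),\qquad t_0n^{1/2}/2\le u\le cn. \tag{5.7}$$
By monotone convergence we may assume that $\mathcal F$ is finite, is closed under negation, and contains a function with $\sigma_f\ge\eta/2$. The bounds in (a) hold uniformly over such classes.

Let $\mathcal G$ be a nonempty subclass on which $\sigma_f\ge s$, where $s^2\ge8bu/n$. Put $W=\max_{f\in\mathcal G}\sum_i\psi_f(Z_i)$, and let $\psi$ attain the maximum. Let $W_i$ be the maximum after $Z_i$ is replaced by an independent copy $Z'$. Then $W_i-W\ge\psi(Z')-\psi(Z_i)$. With $\phi(y)=\min\{(y-u)_+,1+2b\}$, exchangeability gives
$$\sum_iE\{\phi(W_i)-\phi(W)\}(W_i-W)=2\sum_iE\phi(W)(W-W_i)\le2E\phi(W)W.$$
Each integrand on the left is nonnegative. On $\{u<W\le u+1\}$ it is at least $(\psi(Z')-\psi(Z_i))_+^2$. Now $\mu\psi_+=\mu|\psi|/2\ge s^2/(2b)$, and on this event $0<W/n\le s^2/(4b)$. Jensen's inequality gives
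$$\frac1n\sum_iE_{Z'}(\psi(Z')-\psi(Z_i))_+^2\ge\{\mu(\psi-W/n)_+\}^2\ge\frac{s^4}{16b^2}.$$
Therefore
$$\Pr\{u<W\le u+1\}\le\frac C{ns^4}E(W;W>u). \tag{5.8}$$

Let $s_k=2^{-k}s_0$, where $s_0$ is a small constant. By (5.2) we may choose it so that the expected maximum over $\{\sigma_f<s_0\}$ is at most $t_0n^{1/2}/4\le u/2$ for large $n$. Let $m$ now be the largest $k$ with $s_k^2\ge8bu/n$. Taking $c$ small ensures $m\ge0$. Partition $\mathcal F$ into the classes
$$\{\sigma_f\ge s_0\},\qquad\{s_k\le\sigma_f<s_{k-1}\}\ \ (1\le k\le m),\qquad\{\sigma_f<s_m\}.$$
If $U^{\rm lin}\in(u,u+1]$, the maximum $W$ over one of these classes lies in $(u,u+1]$. We treat the three types of class in turn.

For the first class, (a) gives, for a large constant $A$,
$$E(W;W>u)\le AuL(u)+E(U^{\rm lin};U^{\rm lin}>Au)\le CuL(u).$$
By (5.8), its contribution is at most $C(u/n)L(u)$.

For the $k$th middle class, (5.3) and $u\le ns_k^2$ give $\Pr\{W>y\}\le\exp\{-c_dyu/(ns_k^2)\}$ for $y\ge u$. By integration and (5.8), the middle classes contribute at most
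$$\frac{Cu}n\sum_{k\ge1}s_k^{-4}\exp\Big(-\frac{c_du^2}{ns_k^2}\Big)\le\frac{Cu}n\exp\Big(-\frac{c_du^2}{2ns_0^2}\Big),$$
where we used $u^2/n\ge t_0^2/4$. The constants in (a) do not depend on $s_0$. So for $s_0$ small enough this is at most $C(u/n)L(u)$.

For the last class, $ns_m^2<32bu$, and (5.3) gives $\Pr\{W>u\}\le e^{-c_du}$. By (a), this is at most $(u/n)L(u)$ if $c$ is small and $n$ is large. This proves (5.7).

After decreasing $c$, iteration of (5.7) gives (b) for $-u/2\le y\le u$. For $y<-u/2$, part (a) gives
$$0\le\log L(u+y)-\log L(u)\le C+Cu^2/n\le C(u/n)|y|.\qquad∎$$

**Proof of Proposition 2.1.** Put $t_0=\eta^2/8$. For $U\in\{U^\circ,U^*,U^{\rm lin}\}$, write
$$L_U(y)=\Pr\{U>y\},\qquad H_U(y)=\Pr\{U+\Lambda/\beta>y\}=Eg(\beta(U-y)).$$

*Step 1: the smoothed tails.* Fix $u\in[t_0n^{1/2},cn]$, and put
$$\theta=u/n,\qquad\beta=\max(n^{-1/4},K\theta).$$
Here $K$ is a large constant. The constants $c$ and $n_0$ are chosen after $K$, while $C_0$ and $C_1$ below do not depend on $K$. Since $n\beta^4\ge1$, (2.4) holds for every $\delta\ge\delta_0=C_0n\beta^3$, where $C_0\ge4$. Let $\delta$ be either $\delta_0$ or $\delta_1=\delta_0+4\beta^{-1}\log n$. For small $c$ and large $n$, we have $\beta\le1$, $\beta\delta\ge4$ and $4\delta\le u$.

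Let $|y|\le2\delta$, and apply Lemma 5.3(b) in the formula $H_{U^{\rm lin}}(u+y)=EL(u+y-\Lambda/\beta)$. Using monotonicity of $L$ when its argument exceeds $2u$, we obtain
$$e^{-C\theta\delta}E\big(e^{-C\theta|\Lambda|/\beta};|\Lambda|\le\beta u/2\big)\le\frac{H_{U^{\rm lin}}(u+y)}{L(u)}\le e^{C\theta\delta}Ee^{C\theta|\Lambda|/\beta}.$$
Here $\theta/\beta\le1/K$, and $\Pr\{|\Lambda|>\beta u/2\}\le2e^{-t_0n^{1/4}/2}\le\theta/\beta$. For large $K$, both expectations therefore lie between $e^{-C\theta/\beta}$ and $e^{C\theta/\beta}$. The logarithm of the middle ratio is thus at most $C_1\theta\delta$ in absolute value.

Put $\epsilon=(C_1+1)\theta\delta$, and fix $K\ge4(C_1+1)$, so that $\epsilon\le\beta\delta/4$. By Lemma 5.3(a), $e^{-n}\le n^{-2}e^{-\epsilon}L(u)$ for small $c$ and large $n$. Since $\theta\delta\ge n^{-2}$, (2.4) gives, for each of the three statistics,
$$e^{-\epsilon}L(u)\le H_U(u+y)\le e^{\epsilon}L(u),\qquad|y|\le\delta. \tag{5.9}$$

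*Step 2: removing the noise.* For real $y$ and $a>0$, the logistic function satisfies
$$g(y-a)-2e^{-a}g(y)\le1\{y>0\}\le(1+e^{-a})g(y+a),$$
$$|1\{y>0\}-g(y)|\le2\{g(y+1)-g(y-1)\}.$$
Take $a=\beta\delta$ and use (5.9) with $2\epsilon\le\beta\delta/2$. This gives
$$L_U(y)\le(1+e^{-\beta\delta})H_U(y-\delta)\quad\text{for all }y,\qquad L_U(u)\ge(1-2e^{-\beta\delta/2})H_U(u+\delta), \tag{5.10}$$
$$|L_U(u)-H_U(u)|\le2(e^\epsilon-e^{-\epsilon})L(u). \tag{5.11}$$
Choose $\delta=\delta_0$. By (5.9) and (5.10), $|\log\{L_U(u)/L(u)\}|\le\epsilon+1$. When $\epsilon$ is below a small absolute constant, (5.9) and (5.11) improve this to $C\epsilon$. In all cases, with $t=u/n^{1/2}$,
$$\Big|\log\frac{L_U(u)}{L(u)}\Big|\le C\theta\delta_0\le C\Big(\frac t{n^{1/4}}+\frac{t^4}n\Big). \tag{5.12}$$
Apply this to $U^*$ and $U^\circ$, and take limits from the left to pass to non-strict tails. This proves (2.1).

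*Step 3: critical values.* Choose $\delta=\delta_1$, so that $e^{-\beta\delta/2}\le n^{-2}$. For any two of the three statistics, (5.10), (2.4) and (5.9) give
$$L_U(u+3\delta_1)\le(1+n^{-4})\{H_{U'}(u+\delta_1)+e^{-n}\}\le(1+Cn^{-2})L_{U'}(u). \tag{5.13}$$

Let $q_U=\inf\{u:L_U(u)\le\alpha\}$ and $q=q_{U^{\rm lin}}$. The Berry–Esseen theorem, applied to one $f$ with $\sigma_f\ge\eta/2$, gives
$$1-L(tn^{1/2})\le2t/\eta+Cn^{-1/2},\qquad t\ge0. \tag{5.14}$$
Together with Lemma 5.3(a), this shows that $2t_0n^{1/2}\le q\le C(n\ell)^{1/2}$. For $u\le2q$,
$$\delta_1\le\Delta:=C(n^{1/4}\log n+q^3/n^2).$$
If $\ell/n$ is below a small constant and $n$ is large, then $[q/2,2q]$ lies in the range of Step 1, and $3\Delta+4d+2\le q/2$.

We have $L(q)\le\alpha<L(q-1)$ and $\alpha\le1-\eta$. Lemma 5.3(c) therefore yields
$$L(q+4d)\le\alpha(1-\eta/n),\qquad L(q-1-4d)\ge\alpha\{1+\eta/(2n)\}.$$
For the second inequality, apply the lemma if $L(q-1-4d)\le1-\eta/2$; otherwise it is immediate. By (5.13), for large $n$,
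$$L_U(q+4d+3\Delta)\le\alpha<L_U(q-1-4d-3\Delta).$$
Hence $|q_U-q|\le3\Delta+4d+1$. Since $q_{U^*}=n^{1/2}b_n(\alpha)$ and $q_{U^\circ}=n^{1/2}r_n(\alpha)$, (2.2) follows.

*Step 4: size.* Put $u=q_{U^*}$. Then $\alpha^*=L_{U^\circ}(u)$ and $L_{U^*}(u)\le\alpha<L_{U^*}(u-1)$. Both $u$ and $u-1$ lie in $[q/2,2q]$. By (5.12) and Lemma 5.3(b), the logarithm of each of these three tail probabilities is within $C(\ell^{1/2}n^{-1/4}+\ell^2/n)$ of $\log L(u)$. This proves (2.3). ∎

**Proof of Corollary 2.1.** For fixed $f$, the quantity $\sigma_f^2$ is a V-statistic whose order and kernel are bounded in terms of $d$. Under i.i.d. sampling it has bias $O(1/n)$, and one observation changes it by $O(1/n)$. Choose $f$ to nearly attain $\sigma(Q_n)$. If $\liminf\sigma(Q_n)>\eta$, the bounded difference inequality shows that Condition C fails with probability at most $Ce^{-cn}$.

For (i), fix $0<\eta'<\eta$. Proposition 2.1 with $\eta'$ in place of $\eta$ handles $\eta'\le t\le t_n$. For $t\le\eta'$, both tails are at least $1-2\eta'/\eta-o(1)$, by (5.14) and by (5.12) applied with $\eta'$. Now let $\eta'\downarrow0$. For the additive statement, take $t_n\to\infty$ slowly. Both tails at $t_n$ then vanish, by (5.12) and Lemma 5.3(a).

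Part (ii) follows from (2.2), after decreasing $\eta$ if necessary. The tests can differ only if $|T_n-r_n|\le|b_n-r_n|$.

In (iii), $x$ and $x^\circ$ have the same law, and randomization does not change $b_n$. The rejection probability is therefore $E\alpha_n^*$. By (2.3) this equals $\alpha_n(1+o(1))+O(e^{-cn})$, and $e^{-cn}=o(\alpha_n)$. ∎

**Proof of Proposition 4.1.** For a table with margins $(p,q)$, the count $N$ in cell $(1,1)$ of $x^\circ$ is hypergeometric, and $T_n(x^\circ)=n^{-1/2}|N-npq|$. Let $\pi_{ij}$ be the four products of marginal frequencies. With a plus sign on the diagonal and a minus sign off it, define
$$I(\xi)=\sum_{i,j}(\pi_{ij}\pm\xi)\log(1\pm\xi/\pi_{ij})=\frac{\xi^2}{2\sigma^2}-\frac{(1-2p)(1-2q)}{6\sigma^4}\xi^3+O(\xi^4).$$
This function is jointly analytic in $(\xi,p,q)$ near $\xi=0$. At lattice points with $\xi\to0$, Stirling's formula gives
$$\Pr\{N=n(pq+\xi)\}\sim(2\pi n\sigma^2)^{-1/2}e^{-nI(\xi)}.$$
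Moving outward, the ratio of consecutive probabilities is $\exp\{-|\xi|/\sigma^2+O(\xi^2+1/n)\}$, and these ratios decrease. Summing, we find that for $t\to\infty$ and $\xi=t/n^{1/2}\to0$,
$$J^\circ(t)\sim G_n(t;p,q):=\frac{\sigma}{t\sqrt{2\pi}}\big\{e^{-nI(\xi)}+e^{-nI(-\xi)}\big\}. \tag{5.15}$$
This holds uniformly over margins in compact subsets of $(0,1)^2$, and also for strict tails. Part (iv) follows from (5.15) and the expansion of $I$.

In the same range, at margins tending to $(p,q)$, differentiation gives
$$\partial_t\log G_n=-(1+o(1))\,t/\sigma^2,\qquad\nabla_{p,q}\log G_n=t^2(\mathbf a+o(1)), \tag{5.16}$$
where
$$\mathbf a=\frac1{2\sigma^2}\Big(\frac{1-2p}{p(1-p)},\frac{1-2q}{q(1-q)}\Big).$$

The bootstrap tail is the mean of the randomization tail at the bootstrap margins $(p_n,q_n)+D$. The coordinates of $nD$ are independent centered binomial variables. Restrict this mean to the event $\mathcal E=\{|D|\le K(\xi^2+n^{-1/2})\}$, with $K$ fixed. On $\mathcal E$ we have $t^2|D|=O(1+t^4/n)$, so (5.15) and (5.16) give
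$$J^*(t)/J^\circ(t)\ge e^{o(1+t^4/n)}E\big(e^{t^2\mathbf a\cdot D};\mathcal E\big).$$
The binomial moment generating function gives
$$\log Ee^{t^2\mathbf a\cdot D}=\Big(\frac\omega{4\sigma^4}+o(1)\Big)\frac{t^4}n.$$
Under the corresponding tilted law, $D$ has mean $O(\xi^2)$ and variance $O(1/n)$, so $\mathcal E$ has tilted probability at least $1-C/K^2$. Letting $K\to\infty$ sufficiently slowly proves (i). The same argument applies to strict tails.

Write $r_n=r_n(\alpha_n)$ and $b_n=b_n(\alpha_n)$. By (5.15), $r_n\sim\sigma(2\ell_n)^{1/2}$ and $G_n(r_n;p_n,q_n)\sim\alpha_n$. Take $t=r_n+kr_n^3/n$ with $0<k<\omega/(4\sigma^2)$. By (i) and (5.16),
$$\log\frac{\Pr\{T_n(x^*)>t\}}{\alpha_n}\ge\Big(\frac\omega{4\sigma^4}-\frac k{\sigma^2}+o(1)\Big)\frac{r_n^4}n+o(1).$$
If $\ell_n/n^{1/2}\to\infty$, the right side is eventually positive, so $b_n\ge t$. This proves (ii). By (2.2), $b_n\sim r_n$ throughout the range of the proposition. Applying (i) to strict tails at $t=b_n$ proves (iii).

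Finally, suppose $\ell_n/n^{2/3}\to\infty$. By (5.16), changing the margins by $O(n^{-1/2})$ changes $\log G_n$ by $O(t^2n^{-1/2})=o(t)$. Hence there are constants $t_n$ such that $r_n=t_n+o(1)$ whenever the margins are $(p,q)+O(n^{-1/2})$. Put $d_n=2^{-3/2}\omega\sigma\ell_n^{3/2}/n$, so that $d_n\to\infty$ and $t_n+d_n=o(n^{1/2})$.

Sample from the law with margins $(p,q)$ and mass $pq+(t_n+d_n)/n^{1/2}$ at $(1,1)$. Then
$$T_n=t_n+d_n+O_P(1),\qquad r_n=t_n+o_P(1),\qquad b_n\ge t_n+(2+o_P(1))d_n,$$
the last by (ii). With probability tending to one, $r_n<T_n<b_n$. ∎
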